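# The complexity of recognising pure learning processes in POMDPs

Claude

*Autonomous unpublished manuscript*

## Abstract

A pure learning process on a POMDP is one that only learns how the randomness of the environment was resolved. Armstrong's underlying deterministic environment turns purity over $m$ turns into a linear program of size exponential in $m$. This paper shows that the exponential cost is unavoidable. The process to be tested is given as a posterior probability about the initial state of a second, equivalent POMDP. On one fixed environment, with two states, two actions and two observations, deciding purity takes time $2^{\Theta(m)}$, up to a polynomial in the input size. This needs no unproved assumption. With $m$ in unary, the problem is EXP-complete, and approximating the uniform distance from purity to inverse-polynomial accuracy is PSPACE-complete. Purity for all $m$ is undecidable, even if the process is promised to be either pure or nearly as far from pure as possible.

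## 1 Introduction

Armstrong (2018) showed that, for $m$ turns, every POMDP is counterfactually equivalent to a deterministic one. He called a process *pure* if it is a posterior expectation about the initial state of such a deterministic environment. His universality theorem says that the choice of deterministic environment does not matter.

Now suppose that an agent learns about the initial state of its own model of the world, and that the model predicts every observation correctly. Is this learning also pure in the true environment? If the two are counterfactually equivalent, it is. If they are only equivalent, the question has to be settled process by process. Armstrong's theorems give a way to do so, but it takes exponential time and needs a bound on the number of turns.

This paper shows that neither limitation can be removed. All the lower bounds hold in one environment, where two fair coins are tossed each turn and the agent chooses which one to look at.

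- Deciding purity for $m$ turns needs time exponential in $m$, and is EXP-complete with $m$ in unary (Theorem 11).
- Approximating the uniform distance from purity is PSPACE-complete, with $m$ and the inverse accuracy in unary (Theorem 12).
- That distance is never more than $1/2$. With no bound on $m$, no algorithm can tell distance $0$ from distance at least $1/2-\varepsilon$ (Theorem 13).

The environment is as small as possible. With a single state, action or observation, purity can be decided in polynomial time.

Purity is closely related to the *uninfluenceability* of Armstrong et al. (2020), who gave a one-turn example of a martingale that lacks it. For one turn and many actions, each revealing its own fair coin, purity is membership in the polytope of Chow parameters. Gopalan et al. (2015) proved that problem #P-hard, which is the strongest earlier lower bound we know of. A similar split between EXP and PSPACE occurs for no-signalling provers (Ito et al., 2009, 2012; Ito, 2010), and our polynomial-space algorithm follows Ito's.

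Encoding computations by linear inequalities is classical (Dobkin et al., 1979). The difficulty here is that the constraints cannot be chosen freely: every way of switching between the two coins imposes one. We neutralise the unwanted constraints with one-time pads, in the spirit of reductions between oblivious transfers (Brassard et al., 1986).

## 2 Setup and notation

An *environment* $\mu=(\mathcal S,\mathcal A,\mathcal O,T,O,T_0)$ is a finite POMDP without rewards. Here $T$, $O$ and $T_0$ are the transition, observation and initial distributions. A history of length $t$ is a sequence $h=o_0a_1o_1\dots a_to_t$. Write $\mu(h)$ for the probability of its observations when its actions are played. Processes are only evaluated on histories with $\mu(h)>0$.

Two environments with the same actions and observations are *$m$-equivalent* if they give the same probability to every history of length at most $m$. They are *equivalent* if this holds for all $m$.

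An *environment policy* $\omega\in\Pi^m_\mu$ resolves all the randomness of the first $m$ turns. It lists:

- an initial state;
- a successor for each state, action and turn;
- an observation for each state and turn.

The entries are drawn independently from $T_0$, $T$ and $O$. Call $\omega$ *compatible* with $h$ if playing the actions of $h$ in $\omega$ produces the observations of $h$. Conditioning on $h$ means conditioning on this event.

Two environments are *$m$-counterfactually equivalent* if, for each finite list of histories of length at most $m$, they give the same probability to $\omega$ being compatible with the whole list.

Let $P$ map histories to $[0,1]$. It is *pure on $\mu$ for $m$ turns* if, on histories of length at most $m$, it is the posterior expectation of a $[0,1]$-valued function of the initial state in some deterministic environment $m$-counterfactually equivalent to $\mu$. The initial states of Armstrong's deterministic environment correspond to the environment policies, so his results take this form:

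**Theorem 1** (Armstrong, 2018, Theorems 7 and 9). *$P$ is pure on $\mu$ for $m$ turns if and only if there is a function $p:\Pi^m_\mu\to[0,1]$ with*
$$P(h)=\mathbb E[p\mid h]\quad\text{for all $h$ of length at most $m$.}\tag{1}$$

As inputs to algorithms, environments are explicit tables of rational numbers. Time is measured on multitape Turing machines. We write $z_+$ for $\max(z,0)$.

## 3 Posterior processes and impurity

### 3.1 Posterior processes

We first note that counterfactual equivalence is exactly what is needed for *all* pure processes to carry over. This is the standard fact that a zonotope determines its generators.

**Proposition 2.** *If two $m$-equivalent environments have the same pure processes for $m$ turns, then they are $m$-counterfactually equivalent.*

*Proof.* Let $v(\omega)$ be the $0$–$1$ vector indicating which histories of length $m$ are compatible with $\omega$. By (1), the vectors $(\mu(h)P(h))_h$ with $P$ pure are the vectors $\mathbb E[pv]$ with $0\le p\le1$. Their largest inner product with a vector $w$ is $\mathbb E(w\cdot v)_+$.

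Distinct non-zero $0$–$1$ vectors are not parallel. So the functions $w\mapsto(w\cdot v)_+$ fail to be differentiable on distinct hyperplanes, and are linearly independent. Hence $v$ has the same law in both environments, which gives counterfactual equivalence. ∎

To ask about a single process, we need a finite description of it.

**Definition 3** (Model, impurity). A *model* for $\mu$ is an environment $\mu'$ equivalent to $\mu$, together with a set $G$ of its states. Its *posterior process* is $P(h)=\mu'(s_0\in G\mid h)$. The *impurity* of $P$ on $\mu$ is
$$\operatorname{imp}_m(P)=\min_{p:\Pi^m_\mu\to[0,1]}\ \max_{|h|\le m}\big|P(h)-\mathbb E[p\mid h]\big|.$$

A posterior process is always pure on $\mu'$. It is pure on $\mu$ for $m$ turns exactly when $\operatorname{imp}_m(P)=0$. The constant $p=1/2$ shows that $\operatorname{imp}_m(P)\le1/2$.

Both $P(h)$ and $\mathbb E[p\mid h]$ are martingales under every policy, so it is enough to compare them on histories of length $m$.

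Tzeng (1992) gives a polynomial-time algorithm that tests whether two probabilistic automata accept every word with the same probability, and finds a shortest counterexample if not. So one can check in polynomial time that an input really is a model. The same algorithm handles the smallest environments.

**Proposition 4.** *If $\mu$ has one state, one action or one observation, then purity of a posterior process is decidable in polynomial time, both for a given $m$ and for all $m$.*

*Proof.* In each case, the observations produced by $\omega$ do not depend on the actions. So a pure $P$ depends only on the observations. Conversely, if $P$ depends only on the observations, its value at turn $m$ is a function of $\omega$ that satisfies (1).

It remains to test whether $\mu'(s_0\in G,\,h)$ is unchanged when all the actions in $h$ are replaced by a fixed one. Both quantities are acceptance probabilities of probabilistic automata reading $h$. ∎

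### 3.2 The two-coin environment

**Definition 5** (Two coins). The environment $\mu_2$ has $\mathcal S=\mathcal A=\{X,Y\}$ and $\mathcal O=\{+1,-1\}$. It starts in $X$, the action $a$ always leads to the state $a$, and both states give a uniformly random observation.

An environment policy of $\mu_2$ amounts to two sequences $(x_t)$ and $(y_t)$ of independent fair signs. On turn $t\ge1$, the action $X$ *reads* $x_t$ and the action $Y$ reads $y_t$. Given a history, the unread coins remain independent and fair. The coins of turn $0$ will play no part.

We will describe models for $\mu_2$ through *monitors*. A monitor is a finite automaton with a fixed initial state and rational transition probabilities. On each turn it receives the action and *both* coins. Each of its states $r$ has a rational *score* $\rho(r)\in[0,1]$. We require that, for each state and each action, the expected next score equals the current score.

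**Lemma 6.** *From a monitor one can construct, in polynomial time, a model for $\mu_2$ whose posterior process is the expected current score given $h$.*

*Proof.* We apply Doob's transform. Let $J(r',o\mid r,a)$ be the probability that the monitor moves to $r'$ while the agent observes $o$. Put $\rho_1=\rho$ and $\rho_0=1-\rho$.

The states of $\mu'$ are the triples $(r,o,z)$ with $\rho_z(r)>0$, and such a state gives the observation $o$. If $r_0$ is the monitor's initial state, start in $(r_0,o,z)$ with probability $\rho_z(r_0)/2$. Under action $a$, move from $(r,o,z)$ to $(r',o',z)$ with probability
$$J(r',o'\mid r,a)\,\frac{\rho_z(r')}{\rho_z(r)}.$$
These probabilities sum to $1$ by the condition on scores. Let $G$ consist of the states with $z=1$.

The ratios telescope, so a path ending in $(r,o,z)$ has its original probability multiplied by $\rho_z(r)$. Summing over $z$ shows that $\mu'$ is equivalent to $\mu_2$. Taking $z=1$ gives the stated posterior. ∎

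## 4 Examples

Fix $k\ge1$ and a rational $\theta\in[0,1]$. Consider a monitor whose score is $1/2$ until turn $k$, when it freezes at
$$P(h)=\tfrac12(1+\theta\,o_1\cdots o_k).$$

First take $k=1$. If $p$ satisfies (1), then $\mathbb E[px_1]=\mathbb E[py_1]=\theta/2$. Therefore
$$\theta=\mathbb E[p(x_1+y_1)]\le\mathbb E(x_1+y_1)_+=\tfrac12 .$$
Two independent coins cannot both be strong evidence about the same fact. The case $\theta=1$ is essentially Armstrong's pair of equivalent but counterfactually inequivalent environments, and also the example of Armstrong et al. (2020).

For general $k$, every history of length $k$ satisfies
$$\mathbb E\Big[\prod_{t=1}^k(x_t+y_t)\ \Big|\ h\Big]=o_1\cdots o_k .\tag{2}$$
So $P$ is pure whenever $\theta\le2^{-k}$, with $p=\frac12\big(1+\theta\prod_t(x_t+y_t)\big)$.

In the other direction, suppose some $p$ with values in $[0,1]$ has error $\varepsilon$. For each of the $2^k$ action sequences, let $\chi$ be the product of the coins it reads. Then $\mathbb E[(2p-1)\chi]\ge\theta-2\varepsilon$. These products are orthonormal and $|2p-1|\le1$, so Bessel's inequality gives $\theta-2\varepsilon\le2^{-k/2}$. Hence
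$$\operatorname{imp}_k(P)\ge\tfrac12\big(\theta-2^{-k/2}\big).\tag{3}$$

## 5 Purity for a bounded number of turns

The lower bounds come from linking together exponentially many copies of the one-turn conflict above. We first turn a packing problem into a question about purity, and then turn computations into packing problems.

### 5.1 Packing systems

A *subcube* of $\{\pm1\}^N$ is obtained by fixing some coordinates and leaving the others *free*.

**Definition 7** (Packing system). A packing system consists of a set $L\subseteq\{\pm1\}^N$ of *nodes* and a family of subcubes meeting $L$, called *cells*. Each cell $C$ has a colour in $\{1,2,3\}$ and a *demand* $d_C\in[0,|C\cap L|]$. Cells of the same colour are disjoint.

A *$\delta$-solution* is a choice of weights $g_C(x)\in[0,1]$, for $x\in C\cap L$, such that
$$g_C(x)+g_{C'}(x)\le1\quad(C\ne C'),\qquad\sum_{x\in C\cap L}g_C(x)\ge d_C-\delta .$$

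Given such a system, run $\mu_2$ for $m=N+3$ turns, and write $x=(x_1,\dots,x_N)$. The last three turns supply one *key* for each colour:
$$\kappa_1=x_{N+1}\,x_{N+3},\qquad\kappa_2=y_{N+1}\,x_{N+2}\,x_{N+3},\qquad\kappa_3=y_{N+1}\,y_{N+2}\,x_{N+3}.$$
Say that a history reads a product of coins if it reads every factor. Each key can be read, but no history reads two keys. No history reads $\kappa_1\kappa_2\kappa_3$ either, since that product contains both $x_{N+2}$ and $y_{N+2}$.

For a cell $C$ of colour $c$, define its *pad*
$$\sigma_C=\kappa_c\prod_{t\text{ free in }C}y_t .$$
An agent can read the pad only by giving up all knowledge of where $x$ lies inside $C$. Now put
$$\Phi=\frac12\,\mathbf 1_L(x)\Big(1+\sum_{C\ni x}\frac{d_C}{|C\cap L|}\,\sigma_C\Big),\qquad P(h)=\mathbb E[\Phi\mid h].\tag{4}$$
The function $\Phi$ need not take values in $[0,1]$, so $P$ need not be pure.

**Lemma 8.** *Let $W$ be the size of the largest cell, and let $P$ be given by (4).*

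1. *If the system has a $0$-solution, then $P$ is pure on $\mu_2$ for $m$ turns.*
2. *If some $p$ with values in $[0,1]$ satisfies (1) to within $\varepsilon$, then the system has a $4W\varepsilon$-solution.*

*Proof.* For a function $\gamma$ on a cell $C$, consider
$$\mathbb E[\mathbf 1_C(x)\,\gamma(x)\,\sigma_C\mid h].\tag{5}$$
If $h$ does not read $\sigma_C$, this is zero, by averaging over an unread factor of $\sigma_C$. If $h$ does read $\sigma_C$, it reads no $x_t$ with $t$ free in $C$. Averaging over those coins replaces $\gamma$ by its mean on $C$. In both cases, (5) depends on $\gamma$ only through $\sum_{x\in C}\gamma(x)$.

*Part 1.* Lower the weights until each demand is met with equality. For a node $x$ lying in at most two cells, let $\psi=\sum_{C\ni x}g_C(x)\sigma_C$, so that $|\psi|\le1$. For a node lying in three cells, with weights $g_1,g_2,g_3$ and pads $\sigma_1,\sigma_2,\sigma_3$, let
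$$\psi=g_1\sigma_1+g_2\sigma_2+g_3\sigma_3-\min(g_1,g_2,g_3)\,\sigma_1\sigma_2\sigma_3 .$$
When all three pads are $+1$, this is the sum of the two largest weights. At $(+1,+1,-1)$ it lies between $-g_3$ and $g_1+g_2$. The other cases follow by permuting the indices and negating all the pads. So again $|\psi|\le1$.

Thus $p=\frac12\mathbf 1_L(x)(1+\psi)$ takes values in $[0,1]$. The triple products contribute nothing to $\mathbb E[p\mid h]$, because each contains an unread coin of turn $N+2$. For each cell $C$, the coefficients of $\sigma_C$ in $p$ and in $\Phi$ have the same sum over $C$. By the remark on (5), $\mathbb E[p\mid h]=P(h)$.

*Part 2.* For $x\in C$, set $g_C(x)=2\,\big|\mathbb E[p\,\sigma_C\mid x]\big|$. Given $x$, the pad is a fair sign, so $g_C(x)\le1$. The pads of two distinct cells through $x$ are independent fair signs, because their keys differ. With suitable choices of sign,
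$$g_C(x)+g_{C'}(x)=2\,\mathbb E[p\,(\pm\sigma_C\pm\sigma_{C'})\mid x]\le2\,\mathbb E(\pm\sigma_C\pm\sigma_{C'})_+=1 .$$

If $x\notin L$, then $P$ is zero on the histories that play $X$ throughout and see $x$. So $\mathbb E[p\mid x]\le\varepsilon$, and hence $g_C(x)\le2\varepsilon$.

Fix a cell $C$, and an action sequence that reads $\sigma_C$ and the fixed coordinates of $C$. Its histories that agree with those fixed coordinates partition the event $x\in C$. On such a history, cells of other colours contribute nothing to $P$, since their keys are unread. Other cells of the same colour contribute nothing, since they are disjoint from $C$. Therefore
$$P(h)=\frac{|C\cap L|+d_C\,\sigma_C}{2|C|}.$$
Multiplying by $2\sigma_C$ and averaging over these histories gives
$$\frac1{|C|}\sum_{x\in C}2\,\mathbb E[p\,\sigma_C\mid x]\ge\frac{d_C}{|C|}-2\varepsilon .$$
Removing the points outside $L$ leaves $\sum_{x\in C\cap L}g_C(x)\ge d_C-4|C|\varepsilon$. ∎

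### 5.2 Machines

A *machine* has an explicitly listed set of control states $q$, and a tape $u\in\{\pm1\}^n$. Each control state is of one of three kinds:

- a *halting* state, which accepts or rejects;
- a *tape* state, which has a position $j$ and, depending on $u_j$, overwrites $u_j$ and picks the next state;
- an OR, AND or MEAN state, which has two successor states and leaves the tape unchanged.

From its start state $q_0$, the machine first overwrites the whole tape with a fixed string. A space-bounded Turing machine on a given input takes this form once its head positions are stored in the control state.

Define $\mathrm{val}_i$ on configurations $(q,u)$ as follows. It is always $1$ on accepting configurations and $0$ on rejecting ones. Elsewhere, $\mathrm{val}_0=0$. At a tape state, $\mathrm{val}_{i+1}$ is the successor's $\mathrm{val}_i$. At an OR, AND or MEAN state it is, respectively, the maximum, minimum or mean of the two successors' $\mathrm{val}_i$. These numbers increase to a limit $\mathrm{val}$. The *value* of the machine is $\mathrm{val}(q_0,u)$, which does not depend on $u$.

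Introduce a variable $V(q,u)\in[0,1]$ for each configuration. Write $\overline V=1-V$, and use primes for successor configurations. The *inequalities of the machine* are:

| Control state | Inequality |
|---|---|
| accepting | $V\ge1$ |
| tape or OR | $V+\overline{V'}\ge1$ for each successor |
| AND | $V+\overline{V'}+\overline{V''}\ge1$ |
| MEAN | $V+V+\overline{V'}+\overline{V''}\ge2$ |
| $q_0$, in addition | $\overline V\ge1/2$ |

**Lemma 9.**

1. *If the value is at most $1/2$, the inequalities have a solution.*
2. *If there are no MEAN states and the value is $1$, they have no solution.*
3. *If there are no AND states and $\mathrm{val}_\tau(q_0,u)\ge2/3$, then every assignment violates some inequality by at least $1/(6\tau+12)$.*

*Proof.* For part 1, take $V=\mathrm{val}$, and use $\min(a,b)\ge a+b-1$.

In part 2, each $\mathrm{val}_i$ takes only the values $0$ and $1$. Induction on $i$ then shows that any solution has $V\ge\mathrm{val}_i$. This contradicts $V(q_0,u)\le1/2$.

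For part 3, suppose no inequality is violated by more than $\eta$. Induction gives $V\ge\mathrm{val}_i-(i+1)\eta$. Hence $2/3-(\tau+1)\eta\le1/2+\eta$. ∎

**Proposition 10.** *Given a machine with $Q$ control states and tape length $n$, one can construct a model for $\mu_2$, a horizon $m=n+O(\log Q)$ and an integer $K=O(Q)$, in time polynomial in $Q$ and $n$. The posterior process $P$ has the following properties.*

1. *If the inequalities of the machine have a solution, then $\operatorname{imp}_m(P)=0$.*
2. *Some assignment violates each inequality by at most $1152\,K^4\operatorname{imp}_m(P)$.*

*Proof.* **Rules.** The inequalities fall into $O(Q)$ families, which we call *rules*. A rule has a position $j$, a right-hand side $d$, and at most four *literals*. A literal consists of a sign, a state $q$ and a bit $\beta$. It stands for $V(q,u)$ if positive and $\overline V(q,u)$ if negative, with $u_j$ set to $\beta$. The rule says that, for every setting of the other $n-1$ tape bits, its literals sum to at least $d$.

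An inequality that does not involve the tape gives two rules with $j=1$, one for each $\beta$. Add a trivial rule $V+\overline V\ge1$ for each $q$, so that each state occurs with both signs. Let $K$ be the total number of occurrences of literals, counting repetitions.

**The packing system.** There is one node $(v,u)$ for each occurrence $v$ and each tape $u$.

For each state $q$, arrange its occurrences along a path, with the positive ones first. Colour the edges alternately $1$ and $2$. The edge joining a positive occurrence to a negative one is *central*. The cells will contain the following nodes.

- For each edge $\{v,v'\}$ and each $u$, a cell of the edge's colour contains $(v,u)$ and $(v',u)$. Its demand is $3/2$ if the edge is central, and $1$ otherwise.
- For each rule and each setting of the tape outside its position $j$, a cell of colour $3$ contains one node $(v,u)$ for each occurrence $v$ in the rule. Here $u_j$ is the bit of $v$. The demand is $d/2$.

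To make these cells subcubes, number the occurrences, the edges and the rules, each within $\{1,\dots,K\}$. Let $b$ be the number of binary digits of $K$. Encode $(v,u)$ as the string
$$(v,\lambda_1,\lambda_2,\lambda_3,u)\in\{\pm1\}^{N},\qquad N=4b+n .$$
For $c=1,2$, the field $\lambda_c$ names the edge of colour $c$ at $v$, or is $0$ if there is none. The field $\lambda_3$ names the rule of $v$ if $u$ has the bit of $v$ at that rule's position, and is $0$ otherwise. Let $L$ be the set of these strings.

The cell of an edge of colour $c$ fixes $\lambda_c$ and $u$. The cell of a rule fixes $\lambda_3$ and all of $u$ except $u_j$. These subcubes contain exactly the intended nodes, and those of the same colour are disjoint. Their size is at most $W=2^{3b+1}\le16K^3$.

Let $m=N+3$, and define $P$ by (4).

**The model.** A monitor counts the turns up to $m$. It stores the action and both coins on the following turns only:

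- the first $4b$ turns;
- turn $4b+j$, where $j$ is the position of the rule of the occurrence named in the first field (take $j=1$ if none is named);
- the last three turns.

It has polynomially many states. The stored data determine whether $x\in L$. If so, they also determine each term of $\Phi$, and whether the agent has read that term's pad.

Before turn $m$, the score is half the probability that $x\in L$, given all the coins so far. This is computed from the stored data by enumerating at most $4b+1$ coins. On turn $m$, the score freezes at the value of $\Phi$ with all terms having unread pads deleted.

At most one term of the sum in (4) survives, so the score lies in $[0,1]$. Any surviving term has the fresh coin $x_{N+3}$ as a factor, so the last turn preserves the expected score under both actions. The deleted terms have conditional expectation zero, as noted after (5). Thus Lemma 6 gives a model whose posterior process is $P$.

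**Part 1.** Let $V$ be a solution. For a node $(v,u)$ with state $q$, let $\ell$ be $V(q,u)$ or $\overline V(q,u)$, according to the sign of $v$. Give the node weight $1-\ell/2$ on its *inward* edge, meaning the central edge or the edge leading towards it. Give it weight $\ell/2$ in its other cells.

Any two weights at a node sum to at most $1$. A central edge receives $3/2$, any other edge receives $1$, and a rule receives at least $d/2$. This is a $0$-solution, so $P$ is pure by Lemma 8.

**Part 2.** Lemma 8 gives a $\delta$-solution with $\delta=64K^3\operatorname{imp}_m(P)$. Fix $(q,u)$, and let $\alpha^+$ and $\alpha^-$ be the weights at the positive and negative ends of its central edge. Set
$$V(q,u)=\min(1,\,2-2\alpha^+).$$
Since $\alpha^++\alpha^-\ge3/2-\delta$ and $\alpha^-\le1$, we have
$$2-2\alpha^+\le V(q,u)+2\delta,\qquad2-2\alpha^-\le\overline V(q,u)+2\delta .$$

Suppose a node has inward weight $\alpha$. Its other weights are at most $1-\alpha$, so the next node outwards has inward weight at least $\alpha-\delta$. Thus each node's weight in colour $3$ is at most $1-\alpha^\pm+K\delta$, with the sign of its occurrence. Twice that weight exceeds the value of its literal by at most $2(K+1)\delta$.

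The weights in a rule's cell sum to at least $d/2-\delta$. So its literals sum to at least
$$d-2\delta-8(K+1)\delta\ \ge\ d-18K\delta\ =\ d-1152\,K^4\operatorname{imp}_m(P).\qquad∎$$

### 5.3 Exact and approximate purity

We can now prove the main result.

**Theorem 11.** *Consider the problem of deciding, given $\mu$, a model for $\mu$, and $m$ in unary, whether the posterior process is pure on $\mu$ for $m$ turns.*

1. *The problem is EXP-complete, and remains so when $\mu=\mu_2$.*
2. *For $\mu=\mu_2$ and inputs of size $I$, it can be solved in time $2^{O(m)}I^{O(1)}$. There is a constant $c>0$ such that it cannot be solved in time $2^{cm}I^{O(1)}$.*

*Proof.* Equation (1), with $0\le p\le1$, is a linear program of exponential size, each of whose coefficients is computable in polynomial time. For $\mu_2$ it has $O(4^m)$ variables and constraints. Linear programs can be solved in time polynomial in their size, which gives both upper bounds.

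Chandra et al. (1981) proved that deterministic time $2^{O(S)}$ equals alternating space $O(S)$, for space bounds $S$ that are at least logarithmic. So an instance of any language in EXP becomes, in polynomial time, a machine without MEAN states, with value $1$ if the instance is in the language and $0$ otherwise. By Lemma 9 and Proposition 10, the resulting process is pure exactly when the value is $0$. Since EXP is closed under complement, this proves part 1.

By the time hierarchy theorem, some language can be decided in time $2^{O(\ell)}$ on inputs of length $\ell$, but not in time $O(2^\ell)$. Its machines have tape length $O(\ell)$. The reduction therefore gives $I=\ell^{O(1)}$ and $m\le c_1\ell$, for some constant $c_1$. With $c=1/(2c_1)$, an algorithm running in time $2^{cm}I^{O(1)}$ would decide the language in time $2^{\ell/2}\ell^{O(1)}$. This is a contradiction. ∎

Allowing a small error brings the problem down to polynomial space, and no further.

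**Theorem 12.** *Given $\mu$, a model for $\mu$, and integers $m$ and $k$ in unary, one can approximate $\operatorname{imp}_m(P)$ to within $1/k$ in polynomial space. This task is PSPACE-hard, even when $\mu=\mu_2$.*

*Proof.* Every language in PSPACE has a polynomial-time interactive proof with public coins (Shamir, 1992). Represent the prover's bits by OR states and the verifier's coins by MEAN states. This gives a machine without AND states that halts within polynomially many steps, say $\tau$. Its value is at least $2/3$ on instances in the language, and at most $1/3$ on the others.

By Lemma 9 and Proposition 10, the impurity is at least $1/\big(1152K^4(6\tau+12)\big)$ in the first case, and $0$ in the second. A polynomially large $k$ separates the two.

For the upper bound we use a theorem of Young (2001), in the manner of Ito (2010). Consider a system $Ap\le a$, $Bp\ge b$, $p\ge0$, with non-negative data. Young's parallel algorithm either correctly reports that it is infeasible, or finds $p\ge0$ with $Ap\le(1+\varepsilon)a$ and $Bp\ge b$. It uses polynomial work, and parallel time polynomial in $1/\varepsilon$ and the logarithm of the size of the system.

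Take $\varepsilon=1/k$. For each $\theta\in\{\varepsilon,2\varepsilon,\dots,1\}$, apply the algorithm to
$$p(\omega)\le1,\qquad\mathbb E[p\mid h]\le P(h)+\theta,\qquad\mathbb E[p\mid h]\ge(P(h)-\theta)_+ .$$
The system has exponential size, so the parallel time is polynomial. The computation can therefore be simulated in polynomial space (Borodin, 1977).

If the algorithm reports infeasibility, then $\operatorname{imp}_m(P)>\theta$. If it returns $p$, then $p/(1+\varepsilon)$ shows that $\operatorname{imp}_m(P)\le\theta+\varepsilon$. So the least $\theta$ for which it returns a solution is within $\varepsilon$ of the impurity. ∎

## 6 Purity for an unbounded number of turns

Write $\operatorname{imp}_\infty(P)=\sup_m\operatorname{imp}_m(P)$, a number in $[0,1/2]$.

We use the following theorem of Madani et al. (2003), which builds on Condon and Lipton (1989). Fix a rational $0<\eta<1/2$. Suppose a probabilistic finite automaton with rational transitions is promised either to accept every word with probability at most $\eta$, or to accept some word with probability greater than $1-\eta$. Then it is undecidable which case holds.

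**Theorem 13.** *Fix $0<\varepsilon<1/2$. No algorithm, given a model for $\mu_2$, distinguishes the case $\operatorname{imp}_\infty(P)=0$ from the case $\operatorname{imp}_\infty(P)\ge1/2-\varepsilon$.*

*Proof.* Choose $k\ge2$ with $2^{-k/2}\le\varepsilon$. Take an automaton satisfying the promise with $\eta=2^{-k}$, and let $A(w)$ be its probability of accepting the word $w$. Encode its letters by blocks of signs of a fixed length, leaving at least one block unused. Treat all unused blocks as end markers.

A monitor runs the automaton on the word spelled by $x_1,x_2,\dots$, whether or not the agent reads those coins. After the first end marker, it forms the product $\chi$ of the agent's next $k$ observations. Its score then freezes at $(1+\chi)/2$ if the automaton accepted. In every other state the score is $1/2$. Expected scores are preserved, so Lemma 6 gives a model.

Let $E_w$ be the event that the coins spell $w$ followed by an end marker, and let $t_w$ be the turn on which that marker ends. These events are disjoint. For a horizon $m$, put
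$$p=\frac12+\frac12\sum_{w:\ t_w+k\le m}\mathbf 1_{E_w}\,A(w)\prod_{t=t_w+1}^{t_w+k}(x_t+y_t).$$
Given a history, coins of different turns are independent. So (2) shows that $\mathbb E[p\mid h]=P(h)$ for histories of length $m$.

If $A(w)\le2^{-k}$ for all $w$, then $p$ takes values in $[0,1]$. Thus $P$ is pure for every $m$.

Suppose instead that $A(w)>1-2^{-k}$ for some $w$. Let $m=t_w+k$, and let $p'$ attain $\operatorname{imp}_m(P)$. Fix values of $x_1,\dots,x_{t_w}$ in $E_w$, and consider the histories that begin by reading them. On the remaining $k$ turns, $P$ is the process of Section 4 with $\theta=A(w)$.

Average $p'$ over the other coins of turns $0$ to $t_w$. The result approximates that process with error at most $\operatorname{imp}_m(P)$. By (3),
$$\operatorname{imp}_m(P)\ge\tfrac12\big(1-2^{-k}-2^{-k/2}\big)\ge\tfrac12-\varepsilon .\qquad∎$$

In particular, no computable function of the size of the model bounds the first horizon at which an impure process fails to be pure. Otherwise the linear program (1), solved at that horizon, would distinguish the two cases of Theorem 13.

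## References

S. Armstrong. Counterfactual equivalence for POMDPs, and underlying deterministic environments. arXiv:1801.03737, 2018.

S. Armstrong, J. Leike, L. Orseau and S. Legg. Pitfalls of learning a reward function online. In *IJCAI*, 2020.

A. Borodin. On relating time and space to size and depth. *SIAM Journal on Computing*, 6(4), 1977.

G. Brassard, C. Crépeau and J.-M. Robert. Information theoretic reductions among disclosure problems. In *FOCS*, 1986.

A. K. Chandra, D. C. Kozen and L. J. Stockmeyer. Alternation. *Journal of the ACM*, 28(1), 1981.

A. Condon and R. J. Lipton. On the complexity of space bounded interactive proofs. In *FOCS*, 1989.

D. Dobkin, R. J. Lipton and S. Reiss. Linear programming is log-space hard for P. *Information Processing Letters*, 8(2), 1979.

P. Gopalan, N. Nisan and T. Roughgarden. Public projects, Boolean functions, and the borders of Border's theorem. In *EC*, 2015.

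T. Ito. Polynomial-space approximation of no-signaling provers. In *ICALP*, 2010.

T. Ito, H. Kobayashi and K. Matsumoto. Oracularization and two-prover one-round interactive proofs against nonlocal strategies. In *CCC*, 2009.

T. Ito, H. Kobayashi and J. Watrous. Quantum interactive proofs with weak error bounds. In *ITCS*, 2012.

O. Madani, S. Hanks and A. Condon. On the undecidability of probabilistic planning and related stochastic optimization problems. *Artificial Intelligence*, 147, 2003.

A. Shamir. IP = PSPACE. *Journal of the ACM*, 39(4), 1992.

W.-G. Tzeng. A polynomial-time algorithm for the equivalence of probabilistic automata. *SIAM Journal on Computing*, 21(2), 1992.

N. E. Young. Sequential and parallel algorithms for mixed packing and covering. In *FOCS*, 2001.
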